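\documentclass[12pt]{article}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eop}{\qquad\rule{2mm}{2mm}}

\title{\bf A Short Proof of the Strongest and Weakest Player Bounds in Random Knockout Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players with positive values $v_1\ge\cdots\ge v_n$ compete in a knockout tournament. Each round has a prescribed number of matches, drawn uniformly at random, and $i$ beats $j$ with probability $v_i/(v_i+v_j)$. Adler, Cao, Karp, Pek\"oz and Ross proved that player $1$ wins the tournament with probability at least $v_1/\sum_j v_j$, and player $n$ with probability at most $v_n/\sum_j v_j$. We give a short proof of both bounds, with no case analysis, by comparing the first round with one in which a chosen player is forced to advance. We also shorten the proof of their upper bound for an arbitrary player. Finally, we extend the first two bounds to randomly drawn matches of any size, each won with probability proportional to value.
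\end{abstract}

\section{Introduction}

Let players $1,\ldots,n$ have values $v_1\ge\cdots\ge v_n>0$. When $i$ meets $j$, player $i$ wins with probability $v_i/(v_i+v_j)$, independently of other matches, and the loser leaves the tournament. Play lasts for $r$ rounds. The number $m_s$ of matches in round $s$ is fixed beforehand, so that $n_s=n-\sum_{t<s}m_t$ players reach that round. Any choice with $1\le m_s\le n_s/2$ and $\sum_s m_s=n-1$ is allowed, and is called a {\it format}. Whatever has happened before round $s$, all ways of forming $m_s$ disjoint pairs from the remaining players are equally likely. Unpaired players advance with a bye. We call this a {\it random knockout tournament}, and write $P_i$ for the probability that $i$ is the last player left.

The main theorem of Adler et al.\ \cite{ACKPR} compares the tournament with a lottery that picks its winner with probability proportional to value. Under every format, the strongest player does at least as well in the tournament as in the lottery, and the weakest does no better. In Section 3 we prove this from one identity and the fact that $x/(x+a)$ is nondecreasing in $x>0$ when $a\ge0$. That section is complete in itself, and the two that follow are supplements. In Section 4 we give a short proof of the upper bound of \cite{ACKPR} on each $P_i$. In Section 5 we show that the argument of Section 3 also covers matches among more than two players.

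\section{Literature Review}

The same match probabilities were studied for randomly seeded brackets by Chung and Hwang \cite{CH}, who showed that the $P_i$ are ordered as the values are. Maurer \cite{Maurer} found the best brackets for one strong player facing equal opponents.

Theorems 1 and 2 below are Theorems 1 and 2 of \cite{ACKPR}, in the numbering of the arXiv version, and we know of no earlier proofs besides the ones given there. For Theorem 1, Adler et al.\ follow each player's share of the total surviving value. They compare the expected growth of the shares of two players over one round by separating five kinds of outcome, the hardest of which leads to a quartic inequality in five variables. They then deduce that the share of player $1$ is a submartingale. We keep their plan of working one round at a time, and we too exchange the roles of two players. The difference is that we fix the set of survivors and exchange two of its members. The surviving value is then a constant, and neither the cases nor the quartic inequality arise. For Theorem 2 we follow their outline, but replace a coupling lemma and a five-case induction by one injection.

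Two other ingredients have precedents. Forcing a player to advance is close to the surrogate used in Theorem 3 of \cite{ACKPR} and to the gauntlet of Ding and Weinberg \cite{DW}, both of which serve other purposes. The identity in Lemma 1(i) expresses a familiar property of Luce's choice model \cite{Luce}: a choice made in proportion to value, given that it falls in a certain group, is proportional to value within that group.

\section{Bounds on the Strongest and Weakest Players' Win Probabilities}

\begin{theorem}
In a random knockout tournament with any format and with values $v_1\ge\cdots\ge v_n>0$,
\[
P_1\ge\frac{v_1}{\sum_{j=1}^n v_j},\qquad P_n\le\frac{v_n}{\sum_{j=1}^n v_j}.
\]
\end{theorem}

Only ratios of values matter, so we scale them to have $\sum_{j=1}^n v_j=1$. For a set $A$ of players, write $v(A)=\sum_{i\in A}v_i$. The first round {\it draw} splits the players into groups, namely the pairs and the single players with byes. Let $T$ be the set of players who advance, one from each group. Let $T_i$ be the set obtained from $T$ by letting $i$ advance in place of the winner of its group. Thus $T_i$ always contains $i$.

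\begin{lemma}
For every set $A$ of players,
\begin{description}
\item[(i)] $P(T=A)=\sum_{i\in A}v_i\,P(T_i=A)$;
\item[(ii)] $P(T_i=A)\le P(T_j=A)$ whenever $i,j\in A$ and $i<j$.
\end{description}
\end{lemma}

\noindent{\bf Proof:} Only draws with exactly one member of $A$ in each group contribute to these probabilities. Let $d$ be such a draw. For $k\in A$ let $a_k$ be the value of the opponent of $k$ in $d$, with $a_k=0$ for a bye. Then, for $i\in A$,
\[
P(T=A\mid d)=\prod_{k\in A}\frac{v_k}{v_k+a_k},\qquad
P(T_i=A\mid d)=\prod_{k\in A\setminus\{i\}}\frac{v_k}{v_k+a_k}.
\]

(i) These formulas give $v_i\,P(T_i=A\mid d)=(v_i+a_i)\,P(T=A\mid d)$. The groups partition the players, so $\sum_{i\in A}(v_i+a_i)=1$. Sum over $i\in A$ and average over the draw.

(ii) Let $d'$ be the draw obtained from $d$ by exchanging $i$ and $j$, so that $i$ now faces the value $a_j$. With $c$ the product of the factors for $k\ne i,j$,
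\begin{equation}\label{swap}
P(T_i=A\mid d)=c\,\frac{v_j}{v_j+a_j}\le c\,\frac{v_i}{v_i+a_j}=P(T_j=A\mid d').
\end{equation}
All draws are equally likely and $d\mapsto d'$ permutes the contributing ones, so summing over $d$ gives (ii). \eop

\bigskip
\noindent{\bf Proof of Theorem 1:} We use induction on $n$, the case $n=1$ being trivial. Given $T=A$, the later rounds form a random knockout tournament on the smaller set $A$. Hence player $1$, if in $A$, goes on to win with probability at least $v_1/v(A)$. Likewise player $n$, if in $A$, wins with probability at most $v_n/v(A)$.

By Lemma 1, $P(T=A)/v(A)$ is a weighted average of the numbers $P(T_i=A)$, $i\in A$, which are nondecreasing in $i$. So it is at least $P(T_1=A)$ if $1\in A$, and at most $P(T_n=A)$ if $n\in A$. Therefore
\begin{align*}
P_1&\ \ge\ \sum_{A\ni1}\frac{v_1}{v(A)}\,P(T=A)\ \ge\ v_1\sum_{A\ni1}P(T_1=A)\ =\ v_1,\\
P_n&\ \le\ \sum_{A\ni n}\frac{v_n}{v(A)}\,P(T=A)\ \le\ v_n\sum_{A\ni n}P(T_n=A)\ =\ v_n.\eop
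\end{align*}

\medskip
\noindent{\em Remark:} Both bounds are equalities if $n\le2$ or if all values are equal. Otherwise both are strict. To see this, suppose $n\ge3$ and $v_1>v_n$. Take a draw that pairs $n$ with $2$, and a set $A$ that contains $1$ and $n$ and has one member in each group. Then $a_n>0$, so (\ref{swap}) is strict for $i=1$, $j=n$. Thus $P(T_1=A)<P(T_n=A)$, and the weighted average lies strictly between these two numbers.

\section{Upper Bound on Each Player's Win Probability}

Put $p_i=\frac1{n-1}\sum_{j\ne i}\frac{v_i}{v_i+v_j}$, the average of the match probabilities of player $i$.

\begin{theorem}
In a random knockout tournament with $n\ge2$ players, for every $i$,
\[
P_i\le\prod_{s=1}^r\left(1-\frac{2m_s}{n_s}+\frac{2m_s}{n_s}\,p_i\right).
\]
\end{theorem}

Let $S_s$ be the set of players who reach round $s$, with $S_{r+1}$ consisting of the tournament winner. We again exchange two players, this time from an intermediate round onward.

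\begin{lemma}
If $j<k$ and the set $B$ contains neither $j$ nor $k$, then for every $s$,
\[
P(S_s=B\cup\{j\})\ge P(S_s=B\cup\{k\}).
\]
\end{lemma}

\noindent{\bf Proof:} A {\it record} lists the matches and their winners in each round before round $s$. Its probability is a constant, depending only on the format and $s$, times the product over its matches of $v_w/(v_w+v_\ell)$. Here $w$ is the winner of the match and $\ell$ the loser.

Take a record with $S_s=B\cup\{k\}$, and exchange the names $j$ and $k$ in the round where $j$ loses and in all later rounds. Both players reached that round, so the result is again a record, and it has $S_s=B\cup\{j\}$. The map is injective, because the round at which the exchange began is the one in which $k$ now loses. A match winner can change only from $k$ to $j$, and a loser only from $j$ to $k$. Since $v_j\ge v_k$, no factor of the product decreases. Summing over records proves the lemma. \eop

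\bigskip
\noindent{\bf Proof of Theorem 2:} Fix $i$ and $s\le r$. For $j\ne i$ let
\[
Q_j=\frac{P(j\in S_s\mid i\in S_s)}{n_s-1}.
\]
These numbers sum to $1$. If $j<k$ both differ from $i$, sum Lemma 2 over the sets $B$ containing $i$, and add $P(\{i,j,k\}\subseteq S_s)$ to both sides. This gives $Q_j\ge Q_k$. Since $v_i/(v_i+v_j)$ is ordered in the opposite way to $Q_j$, Chebyshev's sum inequality gives
\[
\sum_{j\ne i}Q_j\,\frac{v_i}{v_i+v_j}\le\frac1{n-1}\Big(\sum_{j\ne i}Q_j\Big)\Big(\sum_{j\ne i}\frac{v_i}{v_i+v_j}\Big)=p_i.
\]
Given the set $S_s$, each member plays in round $s$ with probability $2m_s/n_s$, and its opponent is then uniform among the other members. Hence
\begin{align*}
P(i\in S_{s+1}\mid i\in S_s)&=1-\frac{2m_s}{n_s}+\frac{2m_s}{n_s}\sum_{j\ne i}Q_j\,\frac{v_i}{v_i+v_j}\\
&\le1-\frac{2m_s}{n_s}+\frac{2m_s}{n_s}\,p_i.
\end{align*}
Multiplying over $s=1,\ldots,r$ gives the theorem. \eop

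\section{Matches with More Than Two Players}

Suppose now that the format prescribes, for each round, a list of group sizes that are not all $1$ and that add up to the number of remaining players. These players are partitioned uniformly at random into groups of the prescribed sizes. Independently, each group $G$ sends one member forward, choosing $i\in G$ with probability $v_i/v(G)$. Play ends when one player remains.

\begin{theorem}
In such a tournament, if $v_1\ge\cdots\ge v_n>0$, then for $0\le h\le n$,
\[
P_1+\cdots+P_h\ge\frac{v_1+\cdots+v_h}{v_1+\cdots+v_n}.
\]
In particular, taking $h=1$ and $h=n-1$, both bounds of Theorem 1 hold.
\end{theorem}

\noindent{\bf Proof:} Scale the values to sum to $1$. Lemma 1 holds with the same proof, once $a_k$ is taken to be the total value of the other members of the group of $k$. Let $H=\{1,\ldots,h\}$. The weighted average of an initial segment of a nondecreasing sequence is at most that of the whole sequence. So for every nonempty $A$, Lemma 1 gives
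\[
\sum_{i\in A\cap H}v_i\,P(T_i=A)\le\frac{v(A\cap H)}{v(A)}\,P(T=A),
\]
both sides being $0$ if $A\cap H$ is empty. Sum over $A$. The left side becomes $v(H)$. As $A\cap H$ is an initial segment of $A$, induction on $n$, starting from the trivial case $n=1$, shows that the right side becomes at most $P_1+\cdots+P_h$. \eop

\end{document}
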